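# Dual Variables versus Sensitivities in Non-Convex Feedback Optimization: An Exact Trade-Off for Continuous Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization enforces output constraints either by integrating dual variables or by evaluating the sensitivity of every constraint. We determine the exact exchange rate between these resources for continuous time-invariant controllers acting on a smooth steady-state map. Suppose that at most $s$ output constraints are active at any feasible point, that active constraint gradients are linearly independent, and that the constraint violation has no infeasible stationary point. For all $m\ge0$ and $k\ge1$ with $m+k=s+1$, we construct a controller with $m$ internal states and $k$ sensitivity–vector products per step that converges globally to the set of first-order optimal points. This holds without convexity and for any total number of constraints. Conversely, if $m+k\le s$, every controller that stabilizes a nondegenerate minimizer with $s$ active output constraints acquires a non-optimal equilibrium under some arbitrarily small change of the sensitivities. The converse assumes that the minimizer is not a vertex and that the output gradient of the cost is independent of the active output constraints.

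## I. Introduction

Feedback optimization drives a plant to an optimal steady state from output measurements and input-output sensitivities [2]. Two designs are in common use for meeting output constraints without offset. Saddle-point controllers [3] keep one dual variable per constraint and multiply the sensitivity matrix by one vector per step. The controller of Häberle et al. [1], like the safe gradient flow [4], [5], keeps no dual variable and solves a quadratic program built from the sensitivities of the cost and of all constraints.

A central message of [1] is that dual variables are therefore dispensable. This raises the question of what must be paid for removing them. Each sensitivity–vector product has a price, such as a linear solve with a power-flow Jacobian or a round of communication. Could a better design avoid both the dual variables and the products?

We show that the two resources can be traded one for one, and that their sum has a sharp threshold. Under the regularity conditions of Section III, a continuous time-invariant controller with $m$ states besides the set-point and $k$ products per step can handle all problems with at most $s$ simultaneously active output constraints if and only if

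$$k\ge1\qquad\text{and}\qquad m+k\ge s+1 .$$

The necessity part requires more than $s$ inputs. The total number of constraints plays no role. The case $m=0$ also repairs the global convergence theorem of [1], which can fail for infeasible initial conditions.

Earlier convergence results concern particular architectures. Proportional-integral (PI) multiplier laws are shown in [6] to converge globally on convex problems and locally under nonlinear equality constraints. The smoothed Lagrangian methods [7], [8] treat non-convex costs with convex constraints, and store all multipliers and a copy of the input. The methods [9], [10] allow non-convex constraints, and use both multipliers and Jacobian-based subproblems.

Our lower bound is akin to the internal model principle [11], which has been developed for feedback optimization in [12]. Its closest relatives are in economics. Saari and Simon [13] bound the Jacobian information needed by memoryless price mechanisms, and Mount and Reiter [14] bound the dimension of messages that verify an equilibrium. Lower bounds on matrix–vector queries [15] and memory–query trade-offs [16] count the total work to reach a given accuracy. We know of no earlier exact threshold that combines states and products.

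The proofs use three known ideas: partial dualization [17], the forward-backward envelope as a Lyapunov function [18], and dimension bounds for parametrized solution sets [19].

Section II collects notation and known results. Section III presents the controller and the main theorems, which are proved in Sections IV and V. Section VI gives an example, and Section VII lists open questions. The appendix contains the counterexample to the theorem of [1].

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_+$ for the componentwise positive part, and $e_j$ for the standard basis vectors. Jacobians are denoted by $\nabla$, so gradients are rows. For a closed convex set $\mathcal U$, the projection is $P_{\mathcal U}$ and the normal cone is $N_{\mathcal U}$. If $u\in\mathcal U$ and $w=P_{\mathcal U}(u-x)-u$, then

$$-x-w\in N_{\mathcal U}(u+w),\qquad \|w\|^2\le-\langle x,w\rangle. \tag{1}$$

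Moreover, $\|P_{\mathcal U}(u-\theta x)-u\|$ is non-decreasing in $\theta>0$, and its quotient by $\theta$ is non-increasing [20, Thm 10.9]. We also use that a map with $L$-Lipschitz derivative differs from its linearization at $u$ by at most $\frac L2\|u'-u\|^2$ at $u'$.

### A. Nonlinear Optimization

A feasible point is *first-order optimal* if it satisfies the KKT conditions. LICQ means that the gradients of the active constraints are linearly independent. A local minimizer is *nondegenerate* if the data are $C^2$ near it and LICQ, strict complementarity and the second-order sufficient condition hold.

**Theorem 1** ([21], [22]). *Let $u^\star$ be a nondegenerate minimizer.*

1. *It has a neighborhood that contains exactly one first-order optimal point for every sufficiently small parameter value of a $C^2$ parametric perturbation.*
2. *It is a strict local minimizer of the cost plus $c$ times the norm of the constraint violation, whenever $c$ exceeds the norm of its multiplier vector.*

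### B. Dimension & Degree

For separable metric spaces, $\dim$ denotes the covering dimension. Subsets of $\mathbb R^j$ have dimension at most $j$.

**Theorem 2** ([23, Thms III 2, VI 7, VI 4], [24, §39]).

1. *A countable union of compact sets of dimension at most $j$ has dimension at most $j$.*
2. *If a continuous map $X\to Y$ between compact metric spaces has fibers of dimension at most $j$, then $\dim X\le\dim Y+j$.*
3. *If $\dim X<N$, every continuous map from a closed subset of $X$ to the unit sphere of $\mathbb R^N$ extends to a continuous map from $X$ to that sphere.*
4. *If $x^\star$ is an asymptotically stable fixed point of a continuous map $T$ of a Euclidean space, then $x\mapsto x-T(x)$ has degree one on all small balls centered at $x^\star$.*

## III. Problem Formulation & Main Results

As in [1], the plant is a steady-state map $h:\mathbb R^p\to\mathbb R^n$, and the problem is

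$$\min_{u,y}\ \Phi(u,y)\quad\text{subject to}\quad y=h(u),\quad u\in\mathcal U:=\{u\mid Au\le b\},\quad Cy\le d. \tag{2}$$

Here $C$ has $l$ rows, $\mathcal U$ is non-empty and compact, and $\Phi$ and $h$ have locally Lipschitz derivatives. Put

$$f(u):=\Phi(u,h(u)),\qquad g(u):=Ch(u)-d,\qquad J(u):=C\nabla h(u).$$

We measure optimality by the KKT residual

$$r(u):=\inf_{\mu\ge0}\ \Big(\|P_{\mathcal U}(u-\nabla f^T-J^T\mu)-u\|+\|\min\{\mu,-g\}\|\Big).$$

**Definition 1.** An *$(m,k)$-controller* has a state $(u,z)\in\mathcal U\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^m$ is non-empty, closed and convex. At each step it measures $y=h(u)$ and obtains $k$ products $a_1,\dots,a_k$. The $j$th product is of a fixed kind, either *adjoint*, $a_j=\nabla h(u)^Tv_j$, or *forward*, $a_j=\nabla h(u)v_j$. The vector $v_j$ is a continuous function of $(u,y,z,a_1,\dots,a_{j-1})$. The update is

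$$(u^+,z^+)=F(u,y,z,a_1,\dots,a_k)\in\mathcal U\times\mathcal Z, \tag{3}$$

with $F$ continuous. The controller is *globally convergent* on a family of plants if, for each plant and each initial state, $u_t$ converges to the set of first-order optimal points of (2).

The controller may be designed with full knowledge of $\Phi$, the constraints and the family. It learns which plant is present only through $y$ and the products.

**Definition 2.** For $s\ge1$, a plant is *$s$-regular* if

- (R1) at every feasible input, LICQ holds and at most $s$ output constraints are active;
- (R2) every stationary point of $\|g(u)_+\|^2$ on $\mathcal U$ is feasible.

Assumption 2 of [1] implies $s$-regularity with $s=\min\{l,p\}$. Indeed, it gives LICQ at feasible inputs. It also gives, for each $u\in\mathcal U$, some $u'\in\mathcal U$ with $g+J(u'-u)\le0$, and hence $\langle J^Tg_+,u'-u\rangle\le-\|g_+\|^2$.

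**Assumption 1.** The family $\mathcal H$ consists of $s$-regular plants and is compact in $C^1(\mathcal U)$. The derivatives of its members have a common Lipschitz constant on $\mathcal U$.

### A. The Controller

Fix $m\in\{0,\dots,s\}$. The only tuning parameter is $\delta\in(0,\frac12]$. Let $\psi(x):=\min\{1,(2-|x|)_+\}$. From the measurement $g=Cy-d$, compute

$$\tau_i:=\psi(g_i/\delta),\qquad \omega_i:=\psi(g_i/\delta^2),\qquad \chi:=\psi(2\|g_+\|/\delta^2), \tag{4}$$

and set $\Omega:=\operatorname{diag}(\omega)$.

We first assign to each constraint a unit vector in $\mathbb R^s$. Let $R(\tau):=R_1\cdots R_{s-1}$, where $R_j$ rotates the $(e_j,e_{j+1})$-plane by the angle $\pi\tau/2$, turning $e_j$ towards $e_{j+1}$. Define $q_i:=R(\tau_l)\cdots R(\tau_{i+1})e_1$ and

$$E:=[\,\omega_1q_1\ \cdots\ \omega_lq_l\,]\in\mathbb R^{s\times l},\qquad \Gamma:=\sum_{i=1}^l q_i\int_0^{g_i}\psi(x/\delta^2)\,dx. \tag{5}$$

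For a compressed multiplier $\xi\in\Xi:=[-\delta,\delta]^s$, put

$$\begin{aligned}
\lambda&:=\chi E^T\xi+(1-\chi)g_+,\\
w&:=P_{\mathcal U}(u-\delta^3\nabla f^T-J^T\lambda)-u,\\
\Psi(u,\xi)&:=\xi-E\big(Jw+(\lambda+g)_+\big).
\end{aligned}\tag{6}$$

Let the subscript $D$ (dynamic) select the first $m$ rows, and $S$ (static) the other $s-m$ rows. Let $\operatorname{sat}$ clip each entry to $[-\delta,\delta]$. The controller is

$$\xi_D=\operatorname{sat}(z+\delta^{-3}\Gamma_D), \tag{7a}$$

$$\xi_S\ \text{ solves }\ \xi_S=\operatorname{sat}\big(\xi_S-\Psi_S(u,\xi)\big), \tag{7b}$$

$$u^+=u+\delta^4w, \tag{7c}$$

$$z^+=\xi_D-\delta^{-3}\Gamma_D+\delta\big(E_D(\lambda+g)_+-\xi_D\big). \tag{7d}$$

It needs $s-m$ adjoint products to form $E_SJ$, and one more with the vector

$$\delta^3\nabla_y\Phi^T+C^T\big(\chi E_D^T\xi_D+(1-\chi)g_+\big).$$

These $s+1-m$ products determine $w$ and $\Psi_S$ as functions of $\xi_S$.

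The idea is as follows. Near the feasible set, $\Psi=0$ is a dual form of the quadratic program of [1] for the metric $G=I+J^T\Omega^2J$. With this metric the dual variable has no sign constraints, so it can be rotated into $\mathbb R^s$ and split into two blocks. The static block is solved for directly. The dynamic block takes one step along $-\Psi_D$ per sample. The term $E_DJw$ of that step is never computed, because the plant supplies it through the measured change of $\Gamma_D$.

### B. Main Results

**Theorem 3 (Sufficiency).** *Under Assumption 1, let $0\le m\le s$. There are $\delta^\star>0$ and $K\ge1$ such that, for all $\delta<\delta^\star$, (7) defines an $(m,s+1-m)$-controller with compact $\mathcal Z$. For every $h\in\mathcal H$ and every initial state:*

1. *The input $u_t$ converges to the set of first-order optimal points. The sum $\sum_t r(u_t)^2$ is bounded uniformly in $h$ and the initial state, so $\min_{t<T}r(u_t)=O(T^{-1/2})$ for fixed $\delta$.*
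2. *For all $t$, we have $\|g(u_t)_+\|\le(1-\delta^4/K)^t\|g(u_0)_+\|+K\delta^2$.*
3. *Every nondegenerate minimizer is the input of an asymptotically stable equilibrium.*

**Theorem 4 (Necessity).** *Let $u^\star$ be a nondegenerate minimizer of (2) at which fewer than $p$ constraints are active. Let $\mathbf I$ index the active output constraints, with $|\mathbf I|=s\ge1$. Assume that $\nabla_y\Phi(u^\star,h(u^\star))$ is not in the row space of $C_{\mathbf I}$. Consider an $(m,k)$-controller with $k=0$ or $m+k\le s$, and assume either that*

- *(a) the closed loop with $h$ has an asymptotically stable equilibrium $(u^\star,z^\star)$, or*
- *(b) $\mathcal Z$ is compact, $h$ is affine, and $\Phi$ is strictly convex.*

*Then there are arbitrarily small matrices $\Delta$ such that the closed loop with*

$$h_\Delta(u):=h(u)+\Delta(u-u^\star)$$

*has an equilibrium whose input is not first-order optimal for $h_\Delta$. In case (a), this equilibrium can be found arbitrarily close to $(u^\star,z^\star)$.*

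Together with the example in Section VI, these theorems give the threshold.

**Corollary 1.** *Let $1\le s<p$. The following are equivalent.*

1. *Every problem (2) with $p$ inputs, and every family satisfying Assumption 1, admits a globally convergent $(m,k)$-controller with compact $\mathcal Z$.*
2. *$k\ge1$ and $m+k\ge s+1$.*

## IV. Proof of Theorem 3

We first make regularity quantitative.

**Lemma 1.** *There is $\kappa\ge1$ such that the following hold for all $u\in\mathcal U$ and all plants within $C^1$-distance $1/\kappa$ of $\mathcal H$. Call a constraint near-active if its value $g_i(u)$ or $A_ju-b_j$ is at least $-1/\kappa$.*

1. *If $\|g_+\|\le1/\kappa$, at most $s$ output constraints are near-active, and $\|J^Tv+A^Tx\|\ge\|(v,x)\|/\kappa$ for all $(v,x)$ supported on the near-active constraints.*
2. *$\|P_{\mathcal U}(u-J^Tg_+)-u\|\ge\|g_+\|/\kappa$.*

*In particular, all these plants are $s$-regular.*

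*Proof.* Otherwise, take counterexamples for $\kappa\to\infty$. Pass to a subsequence along which the plants converge to some $h\in\mathcal H$, the inputs converge to some $\bar u$, and the near-active sets are constant.

If the first claim fails along the subsequence, then $\bar u$ is feasible for $h$ and the near-active constraints are active at $\bar u$. This contradicts (R1).

If the second claim fails, then $w:=P_{\mathcal U}(u-J^Tg_+)-u$ satisfies $\|w\|/\|g_+\|\to0$. So $\bar u$ is stationary for the violation, and it is feasible by (R2). Divide the inclusion in (1) by $\|g_+\|$ and pass to a limit. This gives a unit vector $v$, supported on active constraints, with $-J(\bar u)^Tv\in N_{\mathcal U}(\bar u)$. This contradicts LICQ. ∎

From now on, $K\ge1$ denotes constants that do not depend on $\delta$, on $h\in\mathcal H$, or on the state. They may change between occurrences. We take $\delta$ small enough for the finitely many comparisons below, and write $\nu:=\|g_+\|$.

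### *Compression of the multipliers*

**Lemma 2.** *If $\chi>0$, then $E^TE=\Omega^2$. For all $u,u'\in\mathcal U$, with $E$ and $J$ evaluated at $u$,*

$$\|\Gamma(u')-\Gamma(u)-EJ(u'-u)\|\le K\delta\|u'-u\|+K\delta^{-2}\|u'-u\|^2. \tag{8}$$

*Proof.* The matrix $R(\tau)$ is orthogonal and $R(0)=I$. For $j<s$, we have $R(\tau)e_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ and $R(1)e_j=e_{j+1}$.

If $\chi>0$, then $\nu<\delta^2$, so at most $s$ of the $\tau_i$ are nonzero by Lemma 1. Let $i<j$ with $\omega_i,\omega_j>0$. Then $\tau_i=\tau_j=1$, and at most $s-2$ indices strictly between $i$ and $j$ have nonzero $\tau$. Hence

$$x:=R(\tau_{j-1})\cdots R(\tau_{i+1})e_1\in\operatorname{span}(e_1,\dots,e_{s-1}),$$

and $q_j^Tq_i=e_1^TR(1)x=0$. Thus $E^TE=\Omega^2$.

Each $q_i$ is $K\delta^{-1}$-Lipschitz in $u$. The integral in (5) is bounded by $2\delta^2$, and its derivative with respect to $g_i$ is $\omega_i$, which is $\delta^{-2}$-Lipschitz in $g_i$. The variation of the $q_i$ gives the first term in (8). Linearizing the integrals and $g$ gives the second. ∎

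**Lemma 3.** *On $\mathcal U\times\Xi$, the maps $w$ and $\Psi$ are $K$-Lipschitz in $\xi$ and $K\delta^{-2}$-Lipschitz in $u$. Moreover,*

$$\langle\Psi(u,\xi)-\Psi(u,\xi'),\xi-\xi'\rangle\ge\kappa^{-2}\|\xi-\xi'\|^2. \tag{9}$$

*Proof.* The Lipschitz bounds follow from (4)–(6), since all factors are bounded by $K$. If $\chi=0$, then $\lambda$ and $w$ do not depend on $\xi$, and (9) is immediate.

Let $\chi>0$ and $v:=E^T(\xi-\xi')$. Then $v$ is supported on near-active constraints, $\|v\|\le\|\xi-\xi'\|$ by Lemma 2, and $\lambda-\lambda'=\chi v$. The left side of (9) is therefore at least

$$\|\xi-\xi'\|^2-\chi\|v\|^2-\langle J^Tv,w-w'\rangle .$$

Along the segment from $\xi'$ to $\xi$, the map $w$ is piecewise affine with derivative $-\chi\Pi J^Tv$. Here $\Pi$ projects onto the null space of the rows of $A$ that are active at $u+w$. Since $\|w\|\le K\delta$ on the segment, these rows are near-active at $u$. Lemma 1 gives $\|\Pi J^Tv\|\ge\|v\|/\kappa$, and integration yields

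$$-\langle J^Tv,w-w'\rangle\ge\chi\kappa^{-2}\|v\|^2 .$$

Since $\chi\|v\|^2\le\|\xi-\xi'\|^2$, inequality (9) follows. ∎

Equation (7b) is thus a strongly monotone variational inequality on a box, and it has a unique solution. The right side of (7d) is bounded over all possible measurements, because column $i$ of $E$ vanishes unless $|g_i|<2\delta^2$. We take for $\mathcal Z$ a box containing its range. Also, $u^+\in\mathcal U$ by convexity.

The data $(u,y,z,a_1,\dots,a_k)$ generated by $\mathcal H$ form a compact set. On this set, $\xi_S$ is bounded and has a closed graph, so it is continuous. Extend it continuously to all data, with values in $[-\delta,\delta]^{s-m}$. Then (7) satisfies Definition 1.

### *Tracking of the ideal multiplier*

Let $\xi^\star(u)$ be the unique solution of $-\Psi(u,\xi)\in N_\Xi(\xi)$. It is $K\delta^{-2}$-Lipschitz by Lemma 3. Denote the corresponding values of $\lambda$ and $w$ by $\lambda^\star(u)$ and $\sigma(u)$.

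By (9), $\|\xi^\star\|\le\kappa^2\|\Psi(u,0)\|\le K(\delta^3+\nu)$. If $\chi>0$, this is less than $\delta$, so $\Psi(u,\xi^\star)=0$. Lemma 2 then gives

$$\lambda^\star=\chi\Omega^2\big(J\sigma+(\lambda^\star+g)_+\big)+(1-\chi)g_+ , \tag{10}$$

which also holds when $\chi=0$. In both cases,

$$\|\lambda^\star\|+\|\sigma\|\le K(\delta^3+\nu). \tag{11}$$

**Lemma 4.** *In closed loop, the error $\varepsilon:=\|\xi_D-\xi_D^\star(u)\|$ satisfies*

$$\|w-\sigma\|\le K\varepsilon,\qquad (\varepsilon^+)^2\le(1-\delta/K)\,\varepsilon^2+K\delta^3\|\sigma\|^2. \tag{12}$$

*Proof.* Put $x:=\xi-\xi^\star$ and $v:=\Psi(u,\xi)-\Psi(u,\xi^\star)$. Both $\xi$ and $\xi^\star$ satisfy (7b), so $\langle v_S,x_S\rangle\le0$. By Lemma 3,

$$\kappa^{-2}\|x\|^2\le\langle v_D,x_D\rangle\le K\|x\|\varepsilon .$$

Hence $\|x\|\le K\varepsilon$, which proves the first claim. It also follows that

$$\|x_D-\delta v_D\|^2\le(1-2\delta\kappa^{-2}+K\delta^2)\varepsilon^2 .$$

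By (7c), (7d) and (8),

$$\big\|z^++\delta^{-3}\Gamma_D(u^+)-\big(\xi_D-\delta\Psi_D(u,\xi)\big)\big\|\le K\delta^2\|w\|.$$

Further, $\xi_D^\star=\operatorname{sat}(\xi^\star_D-\delta\Psi_D(u,\xi^\star))$ and $\|\xi^\star(u^+)-\xi^\star(u)\|\le K\delta^2\|w\|$. Since $\operatorname{sat}$ is nonexpansive, we obtain

$$\varepsilon^+\le(1-\delta/K)\varepsilon+K\delta^2\|w\| .$$

Insert $\|w\|\le\|\sigma\|+K\varepsilon$ and absorb the term $K\delta^2\varepsilon$. Squaring and using convexity of the square gives (12). ∎

### *Approach to the feasible set*

**Lemma 5.** *For all $u\in\mathcal U$, we have $\langle g_+,J\sigma\rangle\le-\nu^2/K+K\delta^3\nu$.*

*Proof.* For $\nu\le\delta^3$, the claim follows from (11). Otherwise, (11) gives $\|\lambda^\star\|+\|\sigma\|\le K_0\nu$ for a fixed $K_0\ge1$. Note that $\omega_i=1$ whenever $\chi>0$ and $g_i>0$.

*Case $1-\chi\le1/(2K_0)$.* For $g_i>0$, equation (10) gives $\chi J_i\sigma\le(1-\chi)\lambda_i^\star-g_i$. Multiplying by $g_i$ and summing yields $\chi\langle g_+,J\sigma\rangle\le-\nu^2/2$.

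*Case $1-\chi>1/(2K_0)$.* The vector $\lambda^\circ:=g_+/(1-\chi)$ solves (10) with $J\sigma$ replaced by zero. Subtracting the two equations gives

$$\lambda_i^\star-\lambda_i^\circ=\chi\omega_i^2\big(J_i\sigma+\vartheta_i(\lambda^\star_i-\lambda_i^\circ)\big)\quad\text{for some }\vartheta_i\in[0,1].$$

Thus $\lambda_i^\star-\lambda_i^\circ=c_iJ_i\sigma$ with $0\le c_i\le2K_0$. By (1),

$$\|\sigma\|^2\le K\delta^3\nu-\langle\lambda^\star,J\sigma\rangle\le K\delta^3\nu-\langle\lambda^\circ,J\sigma\rangle .$$

Lemma 1 and the monotonicity of the projection step give

$$\nu/\kappa\le\|P_{\mathcal U}(u-J^T\lambda^\circ)-u\|\le K\|\sigma\|+K\delta^3 .$$

Since $\delta^3<\nu$, these inequalities imply $\langle\lambda^\circ,J\sigma\rangle\le-\nu^2/K+K\delta^3\nu$. Multiply by $1-\chi$. ∎

The function $\nu^2$ has the Lipschitz gradient $2g_+^TJ$. Lemma 5, (11), (12) and Young's inequality therefore give

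$$(\nu^+)^2\le(1-\delta^4/K)\nu^2+K\delta^4(\delta^6+\varepsilon^2).$$

Add $\delta^2$ times the second inequality in (12), and use (11). For $X:=\nu^2+\delta^2\varepsilon^2$, this yields $X^+\le(1-\delta^4/K)X+K\delta^{10}$, and hence

$$X_t\le(1-\delta^4/K)^tX_0+K\delta^6 . \tag{13}$$

Since $\varepsilon_0\le K\delta$, part 2 of Theorem 3 follows. There are also a constant $K_1\ge1$, independent of $\delta$, and a time $t_0(\delta)$ after which every trajectory stays in

$$\mathcal N:=\{u\in\mathcal U\mid \nu\le K_1\delta^3\}.$$

### *Lyapunov function*

On $\mathcal N$, we have $\chi=1$ and $\|\lambda^\star\|+\|\sigma\|\le K\delta^3$. Put $\mu:=(\lambda^\star+g)_+$, so that $\|\mu\|\le K\delta^3$.

If $\omega_i<1$, then $g_i<-\delta^2$, so $\mu_i=0$ and $g_i+J_i\sigma<0$. If $\omega_i=1$, then (10) gives $g_i+J_i\sigma=\min\{\lambda_i^\star+g_i,0\}$. Therefore

$$g+J\sigma\le0,\qquad \mu^T(g+J\sigma)=0,\qquad\lambda^\star=\Omega^2J\sigma+\mu .$$

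Together with (1), these relations say that $\sigma$ is the unique solution, with multiplier $\mu$, of

$$\min_w\ \delta^3\nabla f\,w+\tfrac12w^TGw\quad\text{subject to}\quad u+w\in\mathcal U,\quad g+Jw\le0, \tag{14}$$

where $G:=I+J^T\Omega^2J$. This is the step of [1] with step-size $\delta^3$. In particular, a point $u\in\mathcal N$ is first-order optimal if and only if $\sigma(u)=0$. Define

$$V(u):=\delta^3\big(f+\nabla f\,\sigma\big)+\tfrac12\sigma^TG\sigma .$$

**Lemma 6.** *For $u,u'\in\mathcal N$ and $x:=u'-u$, with $\sigma$ and $G$ evaluated at $u$,*

$$V(u')\le V(u)-\sigma^TGx+K\delta\|\sigma\|\|x\|+K\|x\|^2 .$$

*Proof.* Primes denote values at $u'$. The vector $\sigma'$ minimizes the Lagrangian of (14) over $\mathcal U-u'$, and $\sigma-x$ belongs to this set. By complementarity,

$$V(u')\le\delta^3\big(f'+\nabla f'(\sigma-x)\big)+\tfrac12(\sigma-x)^TG'(\sigma-x)+\mu'^T\big(g'+J'(\sigma-x)\big).$$

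The expressions $f'+\nabla f'(\sigma-x)$ and $g'+J'(\sigma-x)$ differ from $f+\nabla f\sigma$ and $g+J\sigma$ by at most $K(\|\sigma\|\|x\|+\|x\|^2)$. These errors are multiplied by $\delta^3$ and by $\|\mu'\|\le K\delta^3$, respectively. Moreover, $\mu'^T(g+J\sigma)\le0$.

Finally, $\|G'-G\|\le K\delta^{-2}\|x\|$ and $\|\sigma\|\le K\delta^3$. So the quadratic term is at most

$$\tfrac12\sigma^TG\sigma-\sigma^TGx+K\delta\|\sigma\|\|x\|+K\|x\|^2 .$$

Adding these bounds proves the claim. ∎

### *Convergence to first-order optimal points*

Apply Lemma 6 with $x=\delta^4w$, and use $G\succeq I$ and $\|w-\sigma\|\le K\varepsilon$. This gives

$$V(u^+)\le V(u)-\tfrac12\delta^4\|\sigma\|^2+K\delta^4\varepsilon^2 .$$

By (12), the function $W:=V+\delta^2\varepsilon^2$ satisfies

$$W^+\le W-\tfrac14\delta^4\big(\|\sigma\|^2+\varepsilon^2\big)\qquad\text{whenever }u,u^+\in\mathcal N. \tag{15}$$

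Since $W$ is uniformly bounded, so is $\sum_{t\ge t_0}\|\sigma(u_t)\|^2$. The map $\sigma$ is continuous and $\mathcal N$ is compact. Hence $u_t$ converges to the set of first-order optimal points.

To bound the residual on $\mathcal N$, use the multiplier $\delta^{-3}\mu$ in the definition of $r$. Since $\lambda^\star-\mu=\Omega^2J\sigma$, we have

$$\|P_{\mathcal U}(u-\delta^3\nabla f^T-J^T\mu)-u\|\le K\|\sigma\| .$$

So the first term of $r$ is at most $K\delta^{-3}\|\sigma\|$. The second is at most $\|J\sigma\|$ by complementarity. As $r$ is bounded on $\mathcal U$, part 1 follows.

### *Stability of nondegenerate minimizers*

Let $u^\star$ be a nondegenerate minimizer. By Lemma 1, its multiplier vector has norm less than a uniform constant $K_2$. Since $\|g(u+\sigma)_+\|\le K\|\sigma\|^2$ on $\mathcal N$,

$$V(u)\ge\delta^3\big(f(u+\sigma)+K_2\|g(u+\sigma)_+\|\big)+\tfrac14\|\sigma\|^2 .$$

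Also $V(u^\star)=\delta^3f(u^\star)$. By Theorem 1, $u^\star$ is a strict local minimizer of $V$ and an isolated zero of $\sigma$.

The closed loop is a continuous autonomous system in $(u,\xi_D)$. By (15), $W$ is a strict local Lyapunov function for its equilibrium $(u^\star,\xi_D^\star(u^\star))$. Now $\xi_D$ is continuous in $(u,z)$, and $z^+$ is continuous in $(u,\xi_D)$. Asymptotic stability therefore carries over to $(u^\star,z^\star)$ with $z^\star=\xi_D^\star(u^\star)-\delta^{-3}\Gamma_D(u^\star)$. This proves part 3. ∎

## V. Proof of Theorem 4

A controller that rests only at optimal points must verify optimality from its state and its products. We show that with too few resources it can do so only on a set of too small a dimension.

Extend the closed-loop map of $h_\Delta$ to $\mathbb R^{p+m}$ by first projecting onto $\mathcal U\times\mathcal Z$. Call the result $T_\Delta$. Its fixed points are exactly the equilibria.

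In case (a), let $O$ be any sufficiently small open ball centered at $(u^\star,z^\star)$. In case (b), let $O$ be an open ball containing $\mathcal U\times\mathcal Z$. In both cases, $T_0$ has no fixed point on $\partial O$, and $x-T_0(x)$ has degree one on $O$. This follows from Theorem 2 in case (a), and from a homotopy of $T_0$ to a constant in case (b).

Suppose, for contradiction, that

> (H) for all sufficiently small $\Delta$, every equilibrium in $O$ has a first-order optimal input.

### *Reduction to a rank test*

Let the columns of $Q\in\mathbb R^{p\times\bar p}$ be an orthonormal basis of the null space of the rows of $A$ active at $u^\star$. Since fewer than $p$ constraints are active, $\bar p>s$. At $u^\star$, put

$$B:=\begin{bmatrix}C_{\mathbf I}\\ \nabla_y\Phi\end{bmatrix},\qquad M_0:=\begin{bmatrix}C_{\mathbf I}\nabla h\\ \nabla f\end{bmatrix}Q\in\mathbb R^{(s+1)\times\bar p}.$$

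By assumption, $B$ has a right inverse $B^\dagger$. For $M$ near $M_0$, choose $\Delta=B^\dagger(M-M_0)Q^T$. This perturbation leaves $h(u^\star)$ unchanged and replaces $M_0$ by $M$.

By LICQ, the first $s$ rows of $M$ are independent. The KKT stationarity equation at $u^\star$ is solvable exactly when the last row lies in their span. The multipliers are then close to the unperturbed ones, and hence positive. Thus

$$u^\star\text{ is first-order optimal}\iff\operatorname{rank}M=s. \tag{16}$$

At $u=u^\star$, a product with $\nabla h_\Delta$ is obtained from one product with $M$ of the same kind. We may therefore regard the controller as querying $M$, with query vectors that depend continuously on $z$ and on the earlier answers.

The matrices of rank $s$ form a manifold of dimension $N:=s(\bar p+1)$. Parametrize a small neighborhood of $M_0$ in this manifold by the closed unit ball $\mathcal P\subset\mathbb R^N$, with $0$ corresponding to $M_0$. Write $T_\pi$ for the closed-loop map at $\pi\in\mathcal P$. Choose the neighborhood so small that no $T_\pi$ has a fixed point on $\partial O$. Then

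$$\mathcal E:=\{(\pi,x)\in\mathcal P\times O\mid T_\pi(x)=x\}$$

is compact.

By (H) and (16), every point of $\mathcal E$ has input $u^\star$. Here we use uniqueness of the first-order optimal point, which follows from Theorem 1 in case (a) and from strict convexity in case (b). We can thus identify the points of $\mathcal E$ with pairs $(M,z)$.

### *Equilibria contain a certificate*

For $(M,z)\in\mathcal E$, let $\mathcal V_j\subset\mathbb R^{s+1}$ and $\mathcal W_j\subset\mathbb R^{\bar p}$ be the spans of the adjoint and the forward query vectors among the first $j$ queries. Denote their dimensions by $\alpha_j$ and $\beta_j$.

**Lemma 7.** *At every point of $\mathcal E$, we have $\ker M^T\subset\mathcal V_k$ or $\ker M\subset\mathcal W_k$.*

*Proof.* Otherwise, there are $x\perp\mathcal V_k$ with $x\notin\operatorname{range}M$, and $x'\perp\mathcal W_k$ with $x'\notin\operatorname{range}M^T$. For small $c\ne0$, the matrix $M+c\,xx'^T$ has rank $s+1$. By induction on $j$, it produces the same queries and answers as $M$. So $(u^\star,z)$ is an equilibrium for the corresponding plant as well. This contradicts (H) and (16). ∎

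Both kernels are nontrivial, so $\mathcal E$ is empty if $k=0$.

**Lemma 8.** $\dim\mathcal E\le N+m+k-s-1$.

*Proof.* Let $j^\star\ge1$ be the first index $j$ for which $\ker M^T\subset\mathcal V_j$ or $\ker M\subset\mathcal W_j$. These inclusions are equivalent to

$$\dim M^T\mathcal V_j=\alpha_j-1\qquad\text{and}\qquad\dim M\mathcal W_j=\beta_j-(\bar p-s),$$

respectively. Partition $\mathcal E$ according to $j^\star$ and all $\alpha_j,\beta_j$. Each of the finitely many parts is described by rank conditions on continuous matrices, and is thus a countable union of compact sets. By Theorem 2, it suffices to treat a compact subset $\mathcal C$ of one part.

Let $\mathcal C_j$ be the image of $\mathcal C$ under the map that records $z$ and the first $j$ answers. We obtain continuous maps between compact sets,

$$\mathcal C\to\mathcal C_k\to\cdots\to\mathcal C_0\subset\mathbb R^m .$$

The matrices consistent with a point of $\mathcal C_j$ form an affine space of dimension

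$$D_j:=(s+1-\alpha_j)(\bar p-\beta_j).$$

Hence the fibers of $\mathcal C\to\mathcal C_k$ have dimension at most $D_k$. By rank–nullity, the fibers of $\mathcal C_j\to\mathcal C_{j-1}$ have dimension at most $D_{j-1}-D_j$. These bounds add up to $(s+1)\bar p$.

At $j=j^\star$, the bound can be improved. Write $\alpha:=\alpha_{j-1}$ and $\beta:=\beta_{j-1}$, so that $\alpha+\beta\le k-1$.

- If query $j$ is adjoint, then $D_{j-1}-D_j=\bar p-\beta$ and $\mathcal V_j=\mathcal V_{j-1}+\ker M^T$. The answer therefore lies in the span $M^T\mathcal V_{j-1}$ of the earlier adjoint answers. This span has dimension at most $\alpha$.
- If query $j$ is forward, then $D_{j-1}-D_j=s+1-\alpha$ and $\mathcal W_j=\mathcal W_{j-1}+\ker M$. The answer lies in the span $M\mathcal W_{j-1}=M\mathcal W_j$ of the earlier forward answers. This span has dimension $\beta+1-(\bar p-s)$.

In both cases the fiber bound drops by $\bar p-\alpha-\beta\ge\bar p-k+1$. Applying part 2 of Theorem 2 along the chain gives

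$$\dim\mathcal C\le m+(s+1)\bar p-(\bar p-k+1)=N+m+k-s-1 .$$

This proves the claim. ∎

### *The set of equilibria is large*

**Lemma 9.** $\dim\mathcal E\ge N$.

*Proof.* Suppose not. By Theorem 2, the map $(\pi,x)\mapsto\pi$ on $\mathcal E\cap(\partial\mathcal P\times O)$ extends to a continuous map $\varphi:\mathcal E\to\partial\mathcal P$. By the Tietze theorem, extend it further to $\varphi:\mathcal P\times\bar O\to\mathbb R^N$, with $\varphi(\pi,x)=\pi$ whenever $\pi\in\partial\mathcal P$. Consider the homotopy

$$(\pi,x)\mapsto\big((1-\theta)\varphi(\pi,x)+\theta\pi,\ \ x-T_{(1-\theta)\pi}(x)\big),\qquad\theta\in[0,1].$$

Its first component is nonzero on $\partial\mathcal P\times\bar O$, and its second is nonzero on $\mathcal P\times\partial O$. At $\theta=1$ the degree is one. So there is a zero at $\theta=0$. This zero is a point of $\mathcal E$ with $\varphi=0$, whereas $\|\varphi\|=1$ on $\mathcal E$. ∎

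Lemmas 7–9 give $k\ge1$ and $m+k\ge s+1$, contrary to the hypothesis of Theorem 4. Hence (H) is false. ∎

**Remark.** If $\Phi$ does not depend on $y$, the independence hypothesis fails, but (H) still implies $m+k\ge s$. For $s\ge2$, append $\nabla_u\Phi$ to the rows that define $Q$, and delete the last rows of $B$ and $M_0$. Optimality is again equivalent to a rank drop, and the proof applies with $(s-1,\bar p-1)$ in place of $(s,\bar p)$. For $s=1$, the argument of Lemma 7 alone gives $k\ge1$.

## VI. Example

Let $1\le s<p$. Consider $p$ channels of unit capacity that share a budget:

$$\mathcal U=\Big\{u\ge0\ \Big|\ \sum_iu_i\le s+\tfrac12\Big\},\qquad h(u)=u,\qquad y_i\le1\quad(i=1,\dots,p).$$

At most $s$ output constraints can be active. LICQ could fail only if every $u_i$ were $0$ or $1$ while the budget was active, which is impossible. Condition (R2) holds by convexity. So $h$ is $s$-regular. By Lemma 1, so is every nearby plant, including nonlinear ones.

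Let $u^\star$ have its first $s$ entries equal to $1$ and the others equal to $1/(4p)$. Choose

$$\Phi(u,y)=\tfrac12\|u-u^\circ\|^2+\tfrac12\|y\|^2,\qquad u^\circ:=2u^\star+e_1+\dots+e_s .$$

Then $u^\star$ lies in the interior of $\mathcal U$ and is a nondegenerate minimizer, with $s$ multipliers equal to one. The last entry of $\nabla_y\Phi=(u^\star)^T$ is nonzero, so the hypotheses of Theorem 4 hold.

For small $c>0$, the family $\{h_\Delta:\|\Delta\|\le c\}$ satisfies Assumption 1. By case (b) of Theorem 4, it admits no globally convergent controller with compact $\mathcal Z$ if $k=0$ or $m+k\le s$. This proves one direction of Corollary 1. The other follows from Theorem 3, with surplus states or products left unused.

For instance, take $p=1000$ and $s=2$. A standard saddle-point controller has 1000 dual states, and the controller of [1] uses all 1000 rows of the sensitivity. The minimal pairs $(m,k)$ are $(2,1)$, $(1,2)$ and $(0,3)$.

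## VII. Conclusions

For continuous time-invariant controllers on regular problems with $s<p$, exact feedback optimization costs one sensitivity product, plus one state or one further product for each simultaneously active output constraint. Every such split is achievable, with global convergence on non-convex problems. No smaller budget suffices in general, even for affine plants and strictly convex costs.

Several questions remain open. When $s=p$, our results place the threshold at $p$ or $p+1$. The lower bound does not cover time-varying, randomized or discontinuous controllers. Nor does it cover controllers whose internal state never settles and that converge only from almost every initial state. Finally, we assumed a static plant and exact data, and the powers of $\delta$ in (7) were chosen to simplify the proof. Practical tuning, noise and plant dynamics require further study.

## Appendix

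For $m=0$, controller (7) is, near the feasible set, a damped version of the controller of [1]. We show that the undamped controller does not satisfy [1, Thm 3(i)] as stated. The mechanism is the classical cycling of Newton's method.

Take

$$\mathcal U=[-2,2],\qquad |y|\le0.1,\qquad h(u)=u+\frac{0.55}{\pi}\sin\pi u .$$

Then $h'\ge0.45$. The linearization at $u$, evaluated at $-2$, equals $h(u)-(2+u)h'(u)$. This expression has derivative $0.55\pi(2+u)\sin\pi u$, so its maximum on $\mathcal U$ is $-0.35$, attained at $u=1$. By symmetry, every linearization is at least $0.35$ at the point $2$.

Each linearized feasible set is therefore a nondegenerate interval in the interior of $\mathcal U$. All assumptions of [1, Thm 3] hold for any smooth cost.

At $u=1$ this interval is $[-13/9,-1]$, and at $u=-1$ it is $[1,13/9]$. The controller of [1] projects $u-\alpha G^{-1}\nabla f^T$ onto the interval. For every sufficiently small step-size $\alpha$, it thus produces the cycle $1,-1,1,\dots$, along which $|y|=1$.

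The gap in the proof is that the multiplier bound in [1, Lemma 5], which determines the admissible $\alpha$, itself grows like $1/\alpha$ at infeasible points. The plant above is $1$-regular, so Theorem 3 applies to it.
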